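# The Optimal Width of Oblivious Linear Codes for Subspace Clustering with Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Online low-rank subspace clustering replaces each sample by a code with $d$ coordinates. Experiments suggest that $d$ can be smaller than the rank of the data. We determine how small it can be when the codes are linear and oblivious to the data. The goal is to partition the columns of $Z$ among $K$ subspaces of dimension $r$, with squared residual within $\varepsilon\|Z\|_F^2$ of the optimum in expectation.

For fixed $K\ge2$, fixed small $\varepsilon$ and large $r$, the optimal width on arbitrary data is $\Theta(r/(\varepsilon^2\log^2 r))$, a vanishing fraction of the dimension of a single subspace. If the stable rank of $Z$ is at least a fixed constant times $Kr$, with the constant at most $1/2$, the optimal width is $r^{1-\Theta(\varepsilon)}$. The upper bounds hold for every ambient dimension and sample size. They rest on a Marchenko–Pastur law that holds simultaneously for all clusters of non-negligible energy in a deterministic data set. The lower bounds hold for every oblivious linear code and every decoder. Each cluster is scored by a small linear program, but we do not give an efficient search over partitions.

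## 1 Introduction

Low-Rank Representation (LRR) [15] clusters the columns of $Z\in\mathbb R^{p\times n}$ by finding a low-rank matrix $X$ with $Z\approx ZX$. Shen, Li and Xu [21] made this approach online by factoring $X$ at a width $d$. Each sample then receives short codes, and the memory cost is $O(pd)$. Their derivation takes $d$ to be at least the rank. In their experiments on data of rank 50, however, width 40 fails to recover the span and still clusters about as well as larger widths. This raises the question of how much width clustering requires.

We study the question with no generative model. For a partition $\mathcal J=(J_1,\dots,J_K)$ of the samples, define

$$
\operatorname{cost}(\mathcal J)=\sum_{k=1}^K\operatorname{cost}(J_k),\qquad \operatorname{cost}(J)=\min_{\operatorname{rank}X\le r}\|Z_J-Z_JX\|_F^2 . \tag{1.1}
$$

This is the residual of the best block-diagonal self-representation with blocks of rank at most $r$. It is also the usual $K$-subspaces, or projective clustering, objective.

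We consider codes $v_t=\Phi z_t$, where $\Phi\in\mathbb R^{d\times p}$ is drawn before the data are seen. They can be produced in one pass with $O(pd)$ working memory and never need revision. The partition must be chosen from the codes.

The general guarantees that we know for such codes all require $d$ to be at least of order $r$. Indeed, if $d\le r$, the codes lie in a single subspace of dimension at most $r$, and every partition of them has cost zero. We show that they nevertheless determine the costs of all partitions of the original data, up to a small additive error.

**Technical Challenges.** The first difficulty is that a cluster's codes have only $d$ singular values, while its cost depends on the top $r>d$ singular values of the data. The missing ones must be inferred from the shape of the observed spectrum, with no bound on the condition number. The second is that the decoder chooses among $K^n$ partitions after seeing the codes. Since $n$ is unrestricted, a union bound over partitions is unavailable. The third is that a lower bound for estimating costs does not rule out finding a good partition.

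The paper makes three contributions.

1. We determine the minimax excess cost, relative to $\|Z\|_F^2$, up to absolute constants. On arbitrary data it is $\min\{1,\sqrt{r/d}/\log r\}$, provided $d$ exceeds an absolute constant, $r\ge32d$ and $2\le K\le\exp(d^{1/10})$. Theorem 4.1 also gives the rate under a stable rank condition.
2. We prove that one Gaussian matrix obeys the Marchenko–Pastur equation on all subsets of a given data set that carry at least a fraction $\exp(-2d^{1/10})$ of its energy.
3. For $d$ and $r$ in the same range, we obtain the minimax rate for estimating the variance explained by $r$ principal components from $d$ Gaussian samples.

The results concern oblivious codes and additive error. They do not analyze the learned codes of [21], and the constants are not intended for practical use.

### 1.1 Related Work

One line of work studies particular clustering algorithms after random projection. Heckel, Tschannen and Bölcskei [8] show that three such algorithms tolerate reduction to the order of the subspace dimension, up to logarithmic factors, and describe further reduction as ill-posed. Wang, Wang and Singh [24] give related deterministic conditions. Sao [20] quantifies how much information about covariance shape survives projection in Gaussian models.

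A second line preserves the objective on arbitrary data. The projection-cost preserving sketches of Cohen et al. [3] preserve (1.1) for all partitions at width $O(Kr/\varepsilon^2)$. Kerber and Raghvendra [9] treat projective clustering, and Charikar and Waingarten [2] treat subspace approximation, at widths at least linear in $r$. Makarychev, Makarychev and Razenshteyn [17] obtain a width logarithmic in $K$ for $K$-means. These results have relative error and evaluate the original objective on the codes. We accept additive error and evaluate a different function, which allows widths below $r$.

The closest techniques come from spectrum estimation for a single covariance matrix. Inverting the Marchenko–Pastur equation [18, 22] by a linear program is due to El Karoui [7]. Kong and Valiant [10] estimate a bounded spectrum from a sublinear number of samples. Our upper bound $r^{1-c\varepsilon}$ parallels theirs, and must in addition hold for all clusters at once. Li, Nguyen and Woodruff [12] study related sketches and lower bounds for Schatten norms.

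Logarithmic gains from polynomial approximation, and lower bounds from priors with matching moments, are established ideas in functional estimation [1, 23, 25]. We use both. Liu, Wang and Balzano [16] control the covariance of arbitrary subsets of random vectors. In our setting the vectors are deterministic and share one random matrix.

## 2 Notations and Problem Setup

We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\|M\|_{(r)}$ for the sum of the $r$ largest singular values. For $J\subseteq[n]$, the matrix $Z_J$ consists of the columns indexed by $J$. Clusters may be empty. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Spectral Form of the Cost

Put $\rho=r/d$. For $t>0$, let $h_t(x)=(1-t/x)_+$, with $h_t(0)=0$. For a probability measure $\nu$ on $[0,\infty)$, define

$$
F(\nu)=\inf_{t>0}\Big\{\rho t+\int h_t\,d\nu\Big\}\in[0,1],\qquad R_\nu(\beta)=\int\frac{\nu(dx)}{1+\beta x}.
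$$

If $Z_J\ne0$, let $S_J=Z_JZ_J^\top/\|Z_J\|_F^2$ have eigenvalues $\lambda_j$, and set $\nu_J=\sum_j\lambda_j\delta_{d\lambda_j}$. The identity $\|S_J\|_{(r)}=\inf_{\tau>0}\{r\tau+\sum_j(\lambda_j-\tau)_+\}$ gives

$$
\operatorname{cost}(J)=\|Z_J\|_F^2-\|Z_JZ_J^\top\|_{(r)}=\|Z_J\|_F^2\,\big(1-F(\nu_J)\big). \tag{2.1}
$$

For a positive semidefinite $d\times d$ matrix $W$, put $u(W)=\frac1d\operatorname{Tr}(I+W)^{-1}$. For a positive semidefinite $S$ with eigenvalues $\lambda_j$ and trace at most one, define

$$
\Psi_S(y)=y+\sum_j\frac{\lambda_jy}{1+d\lambda_jy},\qquad y\ge0 .
$$

Its slope lies in $[1,2]$. Let $\bar u(S)$ be the unique solution of the Marchenko–Pastur equation $\Psi_S(y)=1$. For $0<a\le1$,

$$
\Psi_{aS_J}(y)=y+ay\,R_{\nu_J}(ay). \tag{2.2}
$$

### 2.2 Minimax Risk

For $s\ge0$, let $\mathcal Z_s$ be the set of nonzero matrices with $\|Z\|_F^2\ge Ks\|Z\|^2$. Thus $s$ is a lower bound on the stable rank per cluster, and $\mathcal Z_0$ contains all nonzero matrices.

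A *scheme of width $d$* draws $\Phi\in\mathbb R^{d\times p}$ independently of $Z$. A possibly randomized decoder then maps $(\Phi,\Phi Z)$ to a partition $\hat{\mathcal J}$. The scheme may depend on $d,r,K,s,p,n$. Define

$$
\operatorname{Risk}(d,r,K,s)=\sup_{p,n}\ \inf_{\text{schemes}}\ \sup_{Z\in\mathcal Z_s\cap\mathbb R^{p\times n}}\frac{\mathbb E\operatorname{cost}(\hat{\mathcal J})-\min_{\mathcal J}\operatorname{cost}(\mathcal J)}{\|Z\|_F^2}.
$$

With $\bar s=\max\{s,d\}$, the rate will be

$$
\varepsilon_*=\min\Big\{1,\ \sqrt{\frac r{\bar s}}\cdot\frac{\log(e\bar s/d)}{\log r}\Big\}. \tag{2.3}
$$

## 3 Algorithm

The algorithm fits a measure to the equation suggested by (2.2) and inserts it into (2.1). Let $\mathcal A=\{j/(4d):d\le j\le4d\}$.

**Algorithm 1.**

1. Draw $G\in\mathbb R^{d\times p}$ with independent $N(0,1)$ entries.
2. When $z_t$ arrives, output its code $v_t=Gz_t$.
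3. Return a partition minimizing $\widehat{\operatorname{cost}}(\mathcal J)=\sum_k\widehat{\operatorname{cost}}(J_k)$, where clusters are scored as follows.

### 3.1 Score of a Cluster

Let $A_J=\sum_{t\in J}v_tv_t^\top$. If $A_J=0$, the score is zero. Otherwise compute

$$
\hat u_a=u\Big(\frac{a\,d\,A_J}{\operatorname{Tr}A_J}\Big),\qquad \beta_a=a\hat u_a\quad(a\in\mathcal A),\qquad b_J=\frac d{\bar s}\max\Big\{1,\frac{2\operatorname{Tr}A_{[n]}}{K\operatorname{Tr}A_J}\Big\}.
$$

Let $\mathcal X=\{j/d:0\le j\le d^2\}$. If $b_J<1$, intersect this grid with $[0,b_J]$. Choose a probability measure $\hat\nu_J$ on $\mathcal X$ that minimizes

$$
\max_{a\in\mathcal A}\big|\hat u_a+\beta_aR_{\nu}(\beta_a)-1\big| \tag{3.1}
$$

over $\nu$, and set

$$
\widehat{\operatorname{cost}}(J)=\tfrac1d\operatorname{Tr}(A_J)\,\big(1-F(\hat\nu_J)\big).
$$

Problem (3.1) is a linear program with $O(d^2)$ variables. A given partition can therefore be scored from $K$ accumulated matrices of size $d\times d$. Step 3 of Algorithm 1 is an exhaustive search.

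## 4 Main Results and Proof Sketch

### 4.1 Assumptions

The following restrictions on the parameters are in force throughout.

1. $d\ge d_0$ for a sufficiently large absolute constant $d_0$, and $r\ge32d$.
2. $1\le K\le\exp(d^{1/10})$.
3. $0\le s\le r/2$.

We put $\eta=d^{-1/10}$ and $\pi_0=\exp(-2d^{1/10})$.

### 4.2 Main Theorem

**Theorem 4.1.** *Under Assumptions 1–3, the following hold.*

*(a) For all $p,n$ and every $Z\in\mathcal Z_s$, with probability at least $1-C\pi_0$,*

$$
\max_{\mathcal J}\big|\widehat{\operatorname{cost}}(\mathcal J)-\operatorname{cost}(\mathcal J)\big|\le C\varepsilon_*\|Z\|_F^2 ,
$$

*where the maximum is over all partitions into $K$ clusters.*

*(b) If $K\ge2$, then $c\,\varepsilon_*\le\operatorname{Risk}(d,r,K,s)\le C\varepsilon_*$. Algorithm 1 attains the upper bound.*

**Corollary 4.2 (Optimal width).** *Fix $K\ge2$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Let $d^*$ be the least width with risk at most $\varepsilon$. For all sufficiently large $r$:*

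1. *If $s=0$, then $\displaystyle\frac{c\,r}{\varepsilon^2\log^2r}\le d^*\le\frac{C\,r}{\varepsilon^2\log^2r}$.*
2. *If $s=r/\kappa$ for a fixed $\kappa\ge2$, then $r^{1-C\varepsilon/\sqrt\kappa}\le d^*\le r^{1-c\varepsilon/\sqrt\kappa}$.*

*Proof.* The risk is nonincreasing in $d$, and the displayed widths satisfy the assumptions for large $r$. In the first case, $\varepsilon_*=\min\{1,\sqrt{r/d}/\log r\}$. In the second, $d=r^{1-\gamma}$ with fixed $\gamma\in(0,1)$ gives $\varepsilon_*=\min\{1,\sqrt\kappa\,\gamma+o(1)\}$. Apply Theorem 4.1(b). ∎

### 4.3 Proof Outline

The full proofs are in Appendix B. Call $J$ *heavy* if $\|Z_J\|_F^2\ge\pi_0\|Z\|_F^2$. The first step controls all heavy clusters at once.

**Proposition 4.3 (Uniform Marchenko–Pastur law).** *For every $Z\ne0$, with probability at least $1-C\pi_0$, all heavy $J$ and all $a\in\mathcal A$ satisfy*

$$
\big|\tfrac1d\operatorname{Tr}(GS_JG^\top)-1\big|\le5\eta,\qquad \big|u(aGS_JG^\top)-\bar u(aS_J)\big|\le14\eta .
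$$

We approximate every heavy cluster, both before and after encoding, by an average of about $d^{3/2}$ points from a pool drawn independently of $G$. There are only $\exp(O(d^{1.6}))$ such averages. Each violates the law with probability $\exp(-\Omega(d^{1.7}))$.

The proposition determines $R_{\nu_J}$ on an interval, with polynomially small error. The next step converts this into an estimate of the cost.

**Proposition 4.4 (Stability).** *Let $1/\rho\le b\le1$ and $0<\zeta\le1/2$. Let $\nu,\nu'$ be probability measures on $[0,\infty)$, both supported on $[0,b]$ if $b<1$. If $|R_\nu-R_{\nu'}|\le\zeta$ on $[1/4,1/2]$, then*

$$
|F(\nu)-F(\nu')|\le C\sqrt{\rho b}\ \frac{\log(e/b)}{\log(1/\zeta)} .
$$

For $b=1$ there is no support condition. A change of variables maps the half-line to a bounded interval, on which we recover a number of moments proportional to $\log d$. Polynomials of degree $L$ resolve distances of order $L^{-2}$ near an endpoint. This accounts for the factor $\log^2r$ in the width.

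The lower bound starts from the fact that a flat spectrum hides the high moments of one additional eigenvalue.

**Proposition 4.5.** *Let $P\ge8d$ and $1\le L\le d$ be integers. Let $\mu_0,\mu_1$ be probability measures on $[0,1]$ with equal moments up to order $L$. Let $g_0,\dots,g_P$ be independent standard Gaussian vectors in $\mathbb R^d$. The two laws of*

$$
\lambda g_0g_0^\top+\sum_{j=1}^Pg_jg_j^\top ,
$$

*with $\lambda$ drawn independently from $\mu_0$ or from $\mu_1$, are within $(3d/P)^{L/2}$ in total variation.*

We use it to build $2K$ mutually orthogonal groups of points, of two types that the codes cannot distinguish. Pairing groups of opposite types gives a good partition. Splitting a group gains almost nothing, so a decoder that does not know the types loses on a constant fraction of its clusters.

## 5 Extension to Covariance Estimation

**Corollary 5.1.** *Under Assumption 1, suppose that we observe $d$ independent samples from $N(0,\Sigma)$. In the worst case over the dimension and over $\Sigma\ne0$, the minimax expected absolute error for estimating $\|\Sigma\|_{(r)}/\operatorname{Tr}\Sigma$ is, up to absolute constants,*

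$$
\min\Big\{1,\frac{\sqrt{r/d}}{\log r}\Big\}.
$$

In this range, the fraction of variance explained by $r$ principal components can thus be estimated consistently exactly when $r=o(d\log^2d)$. No bound on the eigenvalues is needed.

The corollary also applies to the basis dictionary $D=ZU$ of [21], if $U\in\mathbb R^{n\times d}$ is taken to be Gaussian. This matrix can be accumulated in one pass with $O(pd)$ memory, and its columns are independent samples from $N(0,ZZ^\top)$. It therefore reveals the rank-$r$ residual of $Z$ to within $o(\|Z\|_F^2)$ for $32d\le r=o(d\log^2d)$.

## 6 Conclusion

We have determined the width that oblivious linear codes need for subspace clustering with fixed small additive error. On arbitrary data it is smaller than the subspace dimension by a factor of order $\log^2r$. On data of stable rank proportional to $Kr$ it is smaller by a power of $r$. We leave open the optimal dependence on $K$ beyond Assumption 2, and the conditions under which the search over partitions can be made efficient.

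## A Proof Preliminaries

We use the following standard results.

**Lemma A.1 (Gaussian concentration [13]).** *If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\Lambda^2)}$. Also, $\mathbb P(|\chi_d^2/d-1|>t)\le2e^{-dt^2/8}$ for $0<t<1$.*

**Lemma A.2 (Symmetrization and contraction [11]).** *Let $X_1,\dots,X_N$ be i.i.d., let $\sigma_l$ be independent random signs, and let $\mathcal F$ be a bounded class of functions. Then*

$$
\mathbb E\sup_{f\in\mathcal F}\Big(\mathbb Ef(X_1)_+-\frac1N\sum_lf(X_l)_+\Big)\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_l\sigma_lf(X_l).
$$

**Lemma A.3 (Maurey [19]).** *In a Euclidean space, each point in the convex hull of vectors of norm at most $B$ is within $B/\sqrt m$ of an average of $m$ of them, with repetition allowed.*

**Lemma A.4 (Two-constants theorem on the slit disc [14]).** *There is an absolute $\omega>0$ with the following property. If $f$ is analytic on the unit disc, $|f|\le2$ there, and $|f|\le\zeta\le1$ on $[0,1)$, then $|f(w)|\le2\zeta^\omega$ for $|w|\le1/2$.*

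**Lemma A.5 (Polynomial approximation [4]).** *An even $2\pi$-periodic function with a $B$-Lipschitz derivative is uniformly within $CB/(L+1)^2$ of a cosine polynomial of degree at most $L$. If a polynomial of degree at most $L$ is bounded by one on $[0,b]$, with $b\le1$, then the absolute values of its coefficients sum to at most $(C/b)^L$.*

**Lemma A.6 ([5, 6]).** *For fixed $d$ and $q$, the upper left $d\times q$ block of a Haar orthogonal $p\times p$ matrix, multiplied by $\sqrt p$, converges in total variation to a standard Gaussian matrix as $p\to\infty$.*

## B Proof Details

### B.1 Proof of the Uniform Law

For positive semidefinite $W,W'$,

$$
|u(W)-u(W')|\le\min\Big\{\frac{\|W-W'\|_F}{\sqrt d},\ \frac{\operatorname{rank}(W-W')}d\Big\}. \tag{B.1}
$$

Both bounds follow from the resolvent identity, since the two resolvents lie between $0$ and $I$. We first treat a fixed matrix.

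**Lemma B.1.** *If $S$ is positive semidefinite and $\operatorname{Tr}S\le1$, then*

$$
\mathbb E|u(GSG^\top)-\bar u(S)|\le\frac3{\sqrt d},\qquad \mathbb P\big(|u(GSG^\top)-\mathbb Eu(GSG^\top)|>3\eta\big)\le2e^{-\eta^3d^2/8}.
$$

*Proof.* By rotation invariance, write $W=GSG^\top=\sum_j\lambda_jg_jg_j^\top$. Put

$$
Q=(I+W)^{-1},\qquad Q_j=(I+W-\lambda_jg_jg_j^\top)^{-1},\qquad q_j=g_j^\top Q_jg_j .
$$

The Sherman–Morrison formula gives

$$
1-u(W)=\frac1d\operatorname{Tr}(WQ)=\frac1d\sum_j\frac{\lambda_jq_j}{1+\lambda_jq_j}.
$$

Consequently $|\Psi_S(u(W))-1|\le\frac1d\sum_j\lambda_j|q_j-\operatorname{Tr}Q|$. Given $Q_j$, the variable $q_j$ has mean $\operatorname{Tr}Q_j$ and variance at most $2d$. Also $|\operatorname{Tr}Q_j-\operatorname{Tr}Q|\le1$. The first claim follows because $\Psi_S'\ge1$.

Next, let $S'$ be obtained from $S$ by setting all eigenvalues above $1/(\eta d)$ to zero. There are at most $\eta d$ of them. By (B.1), this changes $u(GSG^\top)$ and its mean by at most $\eta$ each.

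With $W'=GS'G^\top$ and $Q'=(I+W')^{-1}$, the gradient of $G\mapsto u(W')$ is $-\frac2dQ'^2GS'$. Its squared norm is at most

$$
\frac4{d^2}\|S'\|\operatorname{Tr}(Q'^4W')\le\frac4{\eta d^2}.
$$

Lemma A.1 gives the second claim. ∎

*Proof of Proposition 4.3.* Normalize $\|Z\|_F=1$ and discard zero columns. Put

$$
\pi_i=\|z_i\|^2,\qquad x_i=z_i/\|z_i\|,\qquad X_i=x_ix_i^\top\qquad(i\in[n]).
$$

Then $S_J=\sum_{i\in J}\pi_iX_i/\pi(J)$, where $\pi(J)=\sum_{i\in J}\pi_i$.

On symmetric $p\times p$ matrices, define the Euclidean norm

$$
\|H\|_G^2=(\operatorname{Tr}H)^2+(d+1)\|H\|_F^2+\tfrac1d\|GHG^\top\|_F^2 ,
$$

with inner product $\langle\cdot,\cdot\rangle_G$. If $\tilde G$ is an independent copy of $G$, the first two terms sum to $\frac1d\mathbb E\|\tilde GH\tilde G^\top\|_F^2$. By (B.1), for $0<a\le1$ the three functions

$$
S\mapsto u(aGSG^\top),\qquad S\mapsto\mathbb Eu(a\tilde GS\tilde G^\top),\qquad S\mapsto\tfrac1d\operatorname{Tr}(GSG^\top) \tag{B.2}
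$$

are 1-Lipschitz in this norm on positive semidefinite matrices. Moreover, $\mathbb E\|X_i\|_G^2=2(d+2)$.

Draw indices $i_1,\dots,i_N$ independently from $\pi$, and independently of $G$, where $N=\lceil d^2\pi_0^{-4}\rceil$. Thus $\log N\le Cd^{1/10}$. Let $\mathcal T$ be the set of averages of $m=\lceil d^{3/2}\rceil$ of the matrices $X_{i_l}$, with repetition allowed. It has at most $N^m$ elements and is independent of $G$. We consider three events.

**Event 1.** For every $l$, we have $|\|Gx_{i_l}\|^2/d-1|\le\eta$. This fails with probability at most $2Ne^{-d^{0.8}/8}\le\pi_0$. When it holds, $\|X_{i_l}\|_G\le3\sqrt d$.

**Event 2.** For all $T\in\mathcal T$ and $a\in\mathcal A$,

$$
|u(aGTG^\top)-\mathbb E_{\tilde G}\,u(a\tilde GT\tilde G^\top)|\le3\eta .
$$

By Lemma B.1, this fails with probability at most $2|\mathcal A|\exp(Cd^{1.6}-d^{1.7}/8)\le\pi_0$.

**Event 3.** The nonnegative variable

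$$
\Xi=\sup_{\|B\|_G\le1,\ |\theta|\le3\sqrt d}\Big[\sum_i\pi_i\big(\langle B,X_i\rangle_G-\theta\big)_+-\frac1N\sum_l\big(\langle B,X_{i_l}\rangle_G-\theta\big)_+\Big]
$$

is at most $\pi_0\eta$. Applying Lemma A.2 conditionally on $G$ gives

$$
\mathbb E\,\Xi\le\frac{2}{\sqrt N}\big(\sqrt{2(d+2)}+3\sqrt d\big)\le\frac{C\pi_0^2}{\sqrt d}.
$$

By Markov's inequality, the event fails with probability at most $C\pi_0$.

Assume all three events, and let $J$ be heavy. Let $\Delta$ be the $\|\cdot\|_G$-distance from $S_J$ to the convex hull of the $X_{i_l}$. If $\Delta>0$, there is a unit vector $B$ with

$$
\langle B,S_J\rangle_G=\theta+\Delta,\qquad\theta=\max_l\langle B,X_{i_l}\rangle_G .
$$

Here $|\theta|\le3\sqrt d$. For this pair $(B,\theta)$, the second sum in $\Xi$ vanishes, and the first is at least $\pi(J)\Delta$. Hence $\Delta\le\eta$.

Lemma A.3 now gives $T\in\mathcal T$ with

$$
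\|S_J-T\|_G\le\eta+3d^{-1/4}\le4\eta .
$$

The trace bound follows from (B.2) and Event 1. By (B.2), Event 2 and Lemma B.1,

$$
|u(aGS_JG^\top)-\bar u(aS_J)|\le4\eta+3\eta+4\eta+3/\sqrt d\le14\eta .\qquad∎
$$

### B.2 Proof of Stability

*Proof of Proposition 4.4.* Put $\xi=x/(4+x)$. Under either measure, $\xi\in[0,b]$.

**Moments.** Define

$$
f(w)=(R_\nu-R_{\nu'})\Big(\frac{1+w}4\Big)=\int\frac{1-\xi}{1+w\xi}\,d(\nu-\nu').
$$

This function is analytic and bounded by 2 on the unit disc, and bounded by $\zeta$ on $[0,1)$. Lemma A.4 and Cauchy's estimate give

$$
\Big|\int(\xi^k-\xi^{k+1})\,d(\nu-\nu')\Big|\le2^{k+1}\zeta^\omega\qquad(k\ge0).
$$

The total masses agree, so summing yields $|\int\xi^k\,d(\nu-\nu')|\le2^{k+1}\zeta^\omega$. By Lemma A.5, there is an absolute $C_1\ge e$ such that every polynomial $q$ of degree at most $L$ satisfies

$$
\Big|\int q(\xi)\,d(\nu-\nu')\Big|\le2(C_1/b)^L\zeta^\omega\max_{[0,b]}|q| . \tag{B.3}
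$$

**Approximation.** Since $\rho\ge1$ and $F\le1$, the infimum defining $F$ may be restricted to $t\le1$. For $t,\Delta\in(0,1]$, put

$$
g(x)=\frac1\Delta\int_{t+\Delta}^{t+2\Delta}h_\tau(x)\,d\tau .
$$

Then $h_{t+2\Delta}\le g\le h_t$, the function $g$ vanishes on $[0,\Delta]$, and

$$
g'(x)=\frac1{\Delta x^2}\int_{t+\Delta}^{t+2\Delta}\tau\,\mathbf 1_{\{\tau<x\}}\,d\tau .
$$

Thus $g'$ is Lipschitz, $|g'|\le1/\Delta$, and $x|g''|\le3/\Delta$ almost everywhere.

Write $\tilde g(\xi)=g(4\xi/(1-\xi))$. We claim that

$$
|\tilde g'|+\xi|\tilde g''|\le C/\Delta\quad\text{almost everywhere on }[0,1].
$$

For $x\le3$, this follows from the chain rule and $\xi\le x$. For $x\ge3$, we have $\xi\ge3/7$ and $\tilde g(\xi)=1-(t+\frac32\Delta)\frac{1-\xi}{4\xi}$, whose derivatives are bounded.

Now substitute $\xi=b\sin^2(\phi/2)$. Since $(d\xi/d\phi)^2\le b\xi$ and $|d^2\xi/d\phi^2|\le b/2$, the resulting even periodic function has a $(Cb/\Delta)$-Lipschitz derivative. Lemma A.5 gives a polynomial $q$ of degree at most $L$ with

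$$
\max_{[0,b]}|\tilde g-q|\le\min\Big\{1,\frac{Cb}{\Delta(L+1)^2}\Big\},
$$

where the bound 1 is attained by $q=0$. Together with (B.3), this gives

$$
\begin{aligned}
F(\nu')&\le\rho(t+2\Delta)+\int g\,d\nu'\\
&\le\rho t+\int h_t\,d\nu+2\rho\Delta+\frac{Cb}{\Delta(L+1)^2}+4(C_1/b)^L\zeta^\omega .
\end{aligned}
$$

Choose

$$
L=\Big\lfloor\frac{\omega\log(1/\zeta)}{2\log(C_1/b)}\Big\rfloor,\qquad\Delta=\frac{\sqrt{b/\rho}}{L+1},
$$

and take the infimum over $t$. We obtain

$$
F(\nu')-F(\nu)\le\frac{C\sqrt{\rho b}}{L+1}+4\zeta^{\omega/2}.
$$

Since $\rho b\ge1$, both terms are within the claimed bound. Exchanging $\nu$ and $\nu'$ completes the proof. ∎

### B.3 Proof of the Upper Bound

Normalize $\|Z\|_F=1$ and assume the event of Proposition 4.3.

Suppose first that $r>d^4$. If $\bar s\ge\sqrt r$, then $\log(\bar s/d)\ge\frac14\log r$. Otherwise $\sqrt{r/\bar s}\ge r^{1/4}$. In both cases $\varepsilon_*\ge c$, and part (a) holds because true and estimated costs lie in $[0,2]$.

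Suppose now that $r\le d^4$, so that $\log r\le4\log d$ and $\varepsilon_*\ge c/\log d$.

**Heavy clusters.** Let $J$ be heavy. Then $\frac1d\operatorname{Tr}A_J=(1\pm5\eta)\pi(J)$. In particular, $\operatorname{Tr}A_J/\operatorname{Tr}A_{[n]}$ is within a factor of two of $\pi(J)$.

Since $|u(\gamma W)-u(W)|\le|\log\gamma|$ for $\gamma>0$, we have $|\hat u_a-\bar u(aS_J)|\le C\eta$. By (2.2) and $\Psi'\le2$, the objective (3.1) at $\nu_J$ is at most $C\eta$.

If $b_J<1$, then $s>d$, and $\nu_J$ is supported on $[0,b_J]$ because

$$
d\|S_J\|\le\frac d{Ks\,\pi(J)}\le b_J .
$$

In all cases, the image of $\nu_J$ under $x\mapsto\lfloor d\min\{x,d\}\rfloor/d$ is therefore feasible for (3.1). This rounding changes $\beta/(1+\beta x)$ by at most $2/d$ for $0<\beta\le1$. Hence the objective at $\hat\nu_J$ is also at most $C\eta$.

By Jensen's inequality, $a/(1+a)\le\beta_a\le a$. The map $a\mapsto\beta_a$ is increasing and 1-Lipschitz. So the $\beta_a$ lie in $[1/5,1]$ and come within $1/d$ of every point of $[1/4,1/2]$. As $|R_\nu'(\beta)|\le1/(4\beta)$, we conclude that

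$$
|R_{\nu_J}-R_{\hat\nu_J}|\le C\eta\quad\text{on }[1/4,1/2].
$$

Apply Proposition 4.4 with $b=\min\{1,b_J\}$, which satisfies

$$
\frac1\rho\le\frac d{\bar s}\le b\le\frac d{\bar s}\max\Big\{1,\frac4{K\pi(J)}\Big\}.
$$

By (2.1),

$$
|\widehat{\operatorname{cost}}(J)-\operatorname{cost}(J)|\le5\eta\,\pi(J)+C\sqrt{\frac r{\bar s}}\,\frac{\log(e\bar s/d)}{\log d}\Big(\pi(J)+2\sqrt{\pi(J)/K}\Big).
$$

Over the clusters of a partition, the last parenthesis sums to at most 3 by Cauchy–Schwarz.

**Other clusters.** Let $J_0$ be the union of the clusters that are not heavy. Then $\pi(J_0)\le K\pi_0\le\eta$. Both $[n]$ and $[n]\setminus J_0$ are heavy, so subtracting their trace estimates gives $\frac1d\operatorname{Tr}A_{J_0}\le11\eta$. These clusters contribute a total error of at most $12\eta\le C\varepsilon_*$.

The total error is also at most 2, so part (a) follows.

A minimizer of the estimated cost has excess cost at most twice the uniform error. On the failure event its excess is at most 1, and $\pi_0\le C\varepsilon_*$. This proves the upper bound in part (b). ∎

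### B.4 Proof of Indistinguishability

*Proof of Proposition 4.5.* Replacing $\lambda$ by $\gamma+(1-\gamma)\lambda$ preserves the equality of moments. Total variation is lower semicontinuous under weak convergence. Letting $\gamma\downarrow0$ at the end, we may therefore assume that $\lambda$ is bounded away from zero.

Put $\theta=1-\lambda$, and let $y$ be uniform on the unit sphere of $\mathbb R^{P+1}$. The matrix in the proposition has the law of the Gram matrix of $d$ samples from $N(0,I-\theta yy^\top)$. It suffices to compare the two mixture laws of these samples.

Let $\Lambda_{\theta,y}$ be their likelihood ratio with respect to $d$ standard Gaussian samples. A Gaussian integral gives

$$
\langle\Lambda_{\theta,y},\Lambda_{\theta',y'}\rangle_{L^2}=\big(1-\theta\theta'\langle y,y'\rangle^2\big)^{-d/2}.
$$

Write $\alpha=d/2$ and $\beta=(P+1)/2$, and let $(\cdot)_k$ be the rising factorial. For independent $y,y'$, we have $\mathbb E\langle y,y'\rangle^{2k}=(1/2)_k/(\beta)_k$. The two mixture likelihood ratios $\bar\Lambda_0,\bar\Lambda_1$ therefore satisfy

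$$
\|\bar\Lambda_0-\bar\Lambda_1\|_{L^2}^2=\sum_{k\ge0}\frac{(\alpha)_k(1/2)_k}{k!\,(\beta)_k}\Big(\int\theta^k\,d(\mu_0-\mu_1)\Big)^2\le\sum_{k\ge L}e_k,\qquad e_k=\frac{(\alpha)_k}{(\beta)_k}.
$$

The identity $(\beta-\alpha-1)e_k=(\beta+k-1)e_k-(\beta+k)e_{k+1}$ telescopes. Since $L\le d$ and $P\ge8d$,

$$
\sum_{k\ge L}e_k\le\frac{\beta+L-1}{\beta-\alpha-1}\,e_L\le2\Big(\frac{3d}P\Big)^L .
$$

Total variation is at most half the $L^2$ distance, which proves the claim. ∎

We also need measures with equal moments whose distribution functions differ on a sufficiently long interval.

**Lemma B.2.** *For integers $1\le j_0\le L$, there are probability measures $\mu_0,\mu_1$ on $[0,1]$ and an interval $\Omega\subset(0,1)$ such that:*

1. *their moments agree up to order $L$;*
2. *their common mean is at most $Cj_0^2/L^2$;*
3. *$|\Omega|\ge j_0/(9L^2)$;*
4. *for $\tau\in\Omega$, the tails $\mu_i((\tau,1])=\alpha_i$ are constant, and $\alpha_1-\alpha_0\ge c$.*

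*Proof.* Let $M=3L$ and $x_j=\sin^2(\pi j/(2M))$. The Jackson kernel

$$
\psi(\phi)=\Big(\frac{\sin(L\phi/2)}{L\sin(\phi/2)}\Big)^4
$$

is a trigonometric polynomial of degree $2L-2$. For $-M<l\le M$, place mass $\psi(\pi l/M)$ at $x_{j_0+l}$. Form one measure from the even values of $l$ and another from the odd values.

For $0\le k\le L$, the function $\psi(\phi)\sin^{2k}\big((\phi+\pi j_0/M)/2\big)$ is a trigonometric polynomial of degree less than $M$. Its sum over $M$ equally spaced points of the circle does not depend on their offset. The two measures thus have equal mass and equal moments up to order $L$.

We have $\psi(0)=1$ and $\psi(\pi l/M)\le81/l^4$ for $0<|l|\le M$. So the common mass lies in $[1,C]$, and we normalize by it. The bound $x_{j_0+l}\le C(j_0^2+l^2)/L^2$ gives the second claim.

If $x_j=x_{j'}$, then $j$ and $j'$ have the same parity. In the interval $(x_{j_0-1},x_{j_0+1})$, the odd measure therefore has no mass. The even measure has a single atom there, at $x_{j_0}$, of mass at least $c$. On one of the two sides of this atom, the tails differ by at least $c/2$. Take that open interval as $\Omega$, and let $\mu_1$ be the measure with the larger tail on it.

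Finally, for $j\in\{j_0-1,j_0\}$,

$$
x_{j+1}-x_j=\sin\frac{\pi(2j+1)}{2M}\,\sin\frac{\pi}{2M}\ge\frac{2j+1}{M^2}\ge\frac{j_0}{9L^2}.\qquad∎
$$

### B.5 Proof of the Lower Bound

We construct a random $Z\in\mathcal Z_s$ on which every scheme has expected excess cost at least $c\,\varepsilon_*\mathbb E\|Z\|_F^2$. This implies the lower bound in Theorem 4.1(b).

**Step 1: Parameters.** Set

$$
s'=\max\{s,\,16d,\,r/\log^2r\}\le r/2,\qquad P=\lceil s'/2\rceil,\qquad L_0=\Big\lceil\frac{4\log r}{\log(P/(3d))}\Big\rceil,
$$

$$
L=\max\{L_0,\lceil\sqrt{r/P}\rceil\},\qquad j_0=\lceil L\sqrt{P/r}\rceil .
$$

Then $P\ge8d$, $L\le C\log r$, and $1\le j_0\le\min\{L,2L\sqrt{P/r}\}$. Also $L_0\le d$. Indeed, $L_0\le C\log d$ if $r\le d^4$, while $P/(3d)\ge\sqrt r$ if $r>d^4$.

The definitions give

$$
\frac{\sqrt{r/P}}L\ge c\min\Big\{1,\sqrt{\frac r{s'}}\,\frac{\log(es'/d)}{\log r}\Big\}\ge c\,\varepsilon_* . \tag{B.4}
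$$

For the last inequality, either $\bar s\le s'\le16\bar s$, or $s'=r/\log^2r$ and the minimum equals one.

Take $\mu_0,\mu_1,\Omega$ from Lemma B.2, and put

$$
N=\Big\lceil\frac{r-2P}{\alpha_0+\alpha_1}\Big\rceil,\qquad n_i(\tau)=P+N\mu_i((\tau,1])\quad(0<\tau<1).
$$

Then $r/5\le N\le Cr$. On $\Omega$ we have $r\le n_0+n_1\le r+2$ and $n_1-n_0\ge cr$. Hence

$$
n_0+n_1\ge r\ \text{ and }\ 2n_0\le(1-c)r\quad\text{on }\Omega,\qquad\qquad r|\Omega|\ge c\sqrt{rP}/L . \tag{B.5}
$$

**Step 2: The data.** A *spectrum of type $i$* is a diagonal matrix of size $q=P+N$. It has $P$ entries equal to one and $N$ independent entries drawn from $\mu_i$.

Let $\Theta$ be the $q\times2^q$ matrix whose columns are all sign vectors, multiplied by $2^{-q/2}$. Thus $\Theta\Theta^\top=I$. If $J$ contains a fraction $w$ of its columns, then

$$
\|\Theta_J\Theta_J^\top-wI\|_F^2\le2w . \tag{B.6}
$$

To see this, note that the diagonal entries equal $w$. The entries above the diagonal are distinct Fourier coefficients of the indicator of $J$ on the cube, so Bessel's inequality applies.

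Assign types $\sigma_1,\dots,\sigma_{2K}\in\{0,1\}$ to $2K$ groups, uniformly subject to having $K$ of each type. For each group $g$, independently draw a spectrum $S_g$ of type $\sigma_g$ and a Haar orthogonal $q\times q$ matrix $O_g$. Define

$$
Z=O\,\operatorname{diag}\big(S_1^{1/2}O_1\Theta,\ \dots,\ S_{2K}^{1/2}O_{2K}\Theta\big),
$$

where $O$ is an independent uniformly random $p\times2Kq$ matrix with orthonormal columns.

Every realization has $\|Z\|=1$ and $\|Z\|_F^2\ge2KP\ge Ks$, so it belongs to $\mathcal Z_s$. By Lemma B.2,

$$
\mathbb E\|Z\|_F^2\le2K\big(P+CNj_0^2/L^2\big)\le CKP . \tag{B.7}
$$

**Step 3: What the codes reveal.** We may assume that $\Phi$ has orthonormal rows, since any $d\times p$ matrix factors through such a matrix. Then $\Phi O$ is independent of $\Phi$. By Lemma A.6, $\sqrt p\,\Phi O$ is as close to a standard Gaussian matrix in total variation as we wish when $p$ is large.

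Costs do not depend on $O$ and are bounded by $2Kq$. At a loss of at most 1 in expected excess cost, we may therefore assume that the decoder observes

$$
Y_g=G_gS_g^{1/2}O_g\Theta\qquad(1\le g\le2K),
$$

where the $G_g$ are independent, unobserved standard Gaussian $d\times q$ matrices.

Because $O_g$ is Haar distributed, the conditional law of $Y_g$ given $(G_g,S_g)$ depends only on $G_gS_gG_g^\top$. Change the law of the $N$ random eigenvalues from $\mu_0$ to $\mu_1$ one at a time. At each change, apply Proposition 4.5 with $L_0$ in place of $L$. The other random eigenvalues contribute an independent summand, which cannot increase total variation. The laws $\mathcal Q_0,\mathcal Q_1$ of $Y_g$ under the two types are thus at distance

$$
\delta\le N(3d/P)^{L_0/2}\le N/r^2\le C/r . \tag{B.8}
$$

Write $\mathcal Q_i=(1-\delta)\mathcal Q+\delta\mathcal Q_i'$, and call a group *exposed* if its observation comes from the second component. Exposures are independent of each other and of the types.

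Let $\mathcal H$ consist of all observations, the decoder's randomness, the set of exposed groups and their types. Given $\mathcal H$, the remaining types are uniformly distributed subject to their counts.

**Step 4: Reduction to fractional assignments.** By (2.1), minimizing the cost is the same as maximizing the *captured energy* $\sum_k\|Z_{J_k}Z_{J_k}^\top\|_{(r)}$.

Let $\hat n_g(\tau)$ count the eigenvalues of $S_g$ above $\tau$, and put

$$
\mathcal E=\sum_g\int_0^1|\hat n_g-n_{\sigma_g}|\,d\tau .
$$

The binomial variance bound gives $\mathbb E\mathcal E\le K\sqrt N\le CK\sqrt r$.

For a positive semidefinite matrix with eigenvalue counting function $\hat n$, the sum of the top $r$ eigenvalues is $\int\min\{r,\hat n\}\,d\tau$. Pairing each group with one of the opposite type therefore captures at least $V^*-\mathcal E$, where

$$
V^*=K\int_0^1\min\{r,n_0+n_1\}\,d\tau .
$$

Now consider any partition, and let $w_{kg}$ be the fraction of group $g$ placed in cluster $k$. Define

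$$
V(w,\sigma)=\sum_{k=1}^K\ \max_{r_g\ge0,\ \sum_gr_g\le r}\ \sum_gw_{kg}\int_0^1\min\{r_g,n_{\sigma_g}\}\,d\tau .
$$

Up to the isometry $O$, the matrix $Z_{J_k}Z_{J_k}^\top$ is block diagonal. By (B.6) and $\|S_g\|\le1$, it is within $(2\sum_gw_{kg})^{1/2}$ of $\operatorname{diag}_g(w_{kg}S_g)$ in Frobenius norm. Since $\|\cdot\|_{(r)}\le\sqrt r\,\|\cdot\|_F$, making this replacement in all clusters changes the captured energy by at most $2K\sqrt r$.

The top $r$ eigenvalues of a block-diagonal matrix are obtained by allocating $r$ among its blocks. Replacing each $\hat n_g$ by $n_{\sigma_g}$ then costs at most $\mathcal E$, because $\sum_kw_{kg}=1$. Every partition therefore has excess cost at least

$$
V^*-V(w,\sigma)-2\mathcal E-2K\sqrt r . \tag{B.9}
$$

**Step 5: The decoder's loss.** The decoder's weights $w$ are determined by $\mathcal H$. The function $w\mapsto\mathbb E[V(w,\sigma)\mid\mathcal H]$ is convex on a product of simplices. It is maximized at a vertex, so it suffices to bound assignments that keep every group whole.

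For such an assignment,

$$
V(w,\sigma)\le\int_0^1\sum_k\min\Big\{r,\sum_{g:\,w_{kg}=1}n_{\sigma_g}\Big\}\,d\tau .
$$

The integrand never exceeds $K\min\{r,n_0+n_1\}$. Call a cluster *poor* if it contains at most two groups and none has type 1. By (B.5), on $\Omega$ the integrand of $V^*$ is $Kr$, and each poor cluster contributes at most $(1-c)r$. Hence

$$
V^*-V(w,\sigma)\ge c\,r|\Omega|\cdot\#\{\text{poor clusters}\}.
$$

By Markov's inequality and (B.8), at most $K/12$ groups are exposed with probability at least $1-24\delta\ge1/2$. Suppose this happens.

At least $K/3$ clusters contain at most two groups. At least $K/4$ of them contain no exposed group. The number $K'$ of unexposed groups of type 0 satisfies $K'\ge\max\{2,11K/12\}$. Given $\mathcal H$, each of those $K/4$ clusters is therefore poor with probability at least

$$
\frac{K'(K'-1)}{4K^2}\ge\frac1{10}.
$$

Combining this with (B.5) and (B.9), the expected excess cost is at least

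$$
cK\sqrt{rP}/L-CK\sqrt r .
$$

Since $P\ge r/(2\log^2r)$ and $L\le C\log r$, the first term dominates when $d_0$ is large. By (B.4) and (B.7), the expected excess is at least $c\,\varepsilon_*\mathbb E\|Z\|_F^2$. This completes the proof of Theorem 4.1. ∎

### B.6 Proof of Corollary 5.1

The samples have the law of the rows of $G\Sigma^{1/2}$. Apply Appendix B.3 with $Z=\Sigma^{1/2}$, $K=1$ and $s=0$. It shows that $F(\hat\nu_{[n]})\in[0,1]$ estimates $\|\Sigma\|_{(r)}/\operatorname{Tr}\Sigma$ with expected error at most $C\varepsilon_*$.

For the lower bound, use the parameters of Appendix B.5 with $s=0$. Let $\Sigma$ be a Haar rotation of the direct sum of two independent spectra, with types $(0,0)$, $(0,1)$ or $(1,1)$. The law of the samples is determined by that of their Gram matrix. By the argument for (B.8), the three laws are within $C/r$ of each other in total variation.

Put $E_{ij}=\int_0^1\min\{r,n_i+n_j\}\,d\tau$. Concavity and (B.5) give

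$$
2E_{01}-E_{00}-E_{11}\ge c\sqrt{rP}/L .
$$

So $E_{01}$ exceeds one of the other two values by at least $c\sqrt{rP}/L$.

Under all three priors, $\operatorname{Tr}\Sigma$ is at least $2P$ and has the same mean $t_0\le CP$. The counting estimate in Step 4 gives

$$
\mathbb E\left|\frac{\|\Sigma\|_{(r)}}{\operatorname{Tr}\Sigma}-\frac{E_{ij}}{t_0}\right|\le\frac{C\sqrt r}P .
$$

Two of the values $E_{ij}/t_0$ differ by at least $c\sqrt{r/P}/L$, while the corresponding laws of the samples are within $1/2$ in total variation. Under one of these two priors, every estimator therefore has expected error at least

$$
c\sqrt{r/P}/L-C\sqrt r/P\ge c\,\varepsilon_* ,
$$

where we used (B.4) and the fact that $\sqrt P/L$ is large. ∎

## References

[1] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

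[2] M. Charikar and E. Waingarten. The Johnson–Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction. *SODA*, 2025.

[3] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

[4] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[5] P. Diaconis, M. L. Eaton and S. L. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*, 1992.

[6] T. Jiang. How many entries of a typical orthogonal matrix can be approximated by independent normals? *Annals of Probability*, 2006.

[7] N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Annals of Statistics*, 2008.

[8] R. Heckel, M. Tschannen and H. Bölcskei. Dimensionality-reduced subspace clustering. arXiv:1507.07105.

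[9] M. Kerber and S. Raghvendra. Approximation and streaming algorithms for projective clustering via random projections. *CCCG*, 2015.

[10] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[13] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu and Y. Ma. Robust recovery of subspace structures by low-rank representation. *IEEE TPAMI*, 2013.

[16] H. Liu, P. Wang and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.

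[17] K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.

[18] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, 1967.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.

[21] J. Shen, P. Li and H. Xu. Efficient online minimization for low-rank subspace clustering. arXiv:1503.08356. The experiment discussed here is in the section "Influence of the Rank" of an earlier version.

[22] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 1995.

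[23] G. Valiant and P. Valiant. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[24] Y. Wang, Y.-X. Wang and A. Singh. A deterministic analysis of noisy sparse subspace clustering for dimensionality-reduced data. *ICML*, 2015.

[25] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
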